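\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\bp}{\boldsymbol{\pi}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Th}{\operatorname{th}}
\newcommand{\MP}{\mathrm{MP}}

\title{Near-Minimal Replay Buffers for Monotone $n$-Player Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In empirical policy optimization (EPO), each player of a Markov game responds to its advantages averaged over the whole history, and cycling has been observed when the experience buffer is limited. We ask how much history is needed. We answer for the tabular form of the method, in monotone games with Lipschitz constant $L$ and entropic parameter $\epsilon$. With equal weights, nearly all of it is needed. A buffer of any fixed size fails in matching pennies once $\epsilon\le L/\pi$, and under noisy evaluation the largest fraction of the oldest experience that can be discarded is $(2+o(1))\epsilon/L$ as $\epsilon/L\to0$. With unequal weights, a finite buffer is enough. If evaluation errors vanish, a tapered buffer of $\lceil 2L/\epsilon\rceil$ iterations gives global last-iterate convergence to the Nash distribution, and no fixed weights achieve this with fewer than $(1-o(1))L/\epsilon$ iterations. Under exact evaluation, buffers of size $O(L/\epsilon)$ also give a linear rate, even in $\mu$-hypomonotone games with $\epsilon\ge2\mu$.
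\end{abstract}

\section{Introduction}

Markov games (MGs) describe several players who act repeatedly in a shared environment \citep{shapley,littman}. Learning in them is delicate because every update by one player changes the problem faced by the others. Players who respond only to the latest behavior tend to chase each other in cycles. The classical remedy is to respond to an average over the past.

\citet{zhu} brought this remedy to $n$-player MGs. Each player averages its visitation-weighted advantages and plays the soft-max of the average. They prove convergence in $\mu$-hypomonotone games when the entropic parameter satisfies $\epsilon>2\mu$. Their algorithm, \emph{empirical policy optimization} (EPO), realizes the average by training a network on a buffer that holds all past experience. In an ablation they keep only the latest 1, 10 or 100 iterations, and observe that the learned policies then show cycles.

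Their theory covers only averages that never forget completely, so it does not explain the ablation. It also leaves a practical question open. EPO recomputes its objective from stored samples, and its buffer grows without bound. \emph{How much of the history must be replayed?}

We study this question in the tabular model from which EPO is derived, without function approximation or early stopping. Let $L$ be the Lipschitz constant of the weighted advantages. The answer depends sharply on how the buffer is weighted.
\begin{itemize}
\item \textbf{A short tapered buffer suffices.} Let the weights decrease linearly with age, with extra weight on the newest entry. If evaluation errors vanish, $\lceil2L/\epsilon\rceil$ iterations give global convergence in every monotone MG. Under exact evaluation, higher-order tapers of size $O(L/\epsilon)$ converge linearly and cover the whole range $\epsilon>2\mu$ of \citet{zhu} (Theorem~\ref{thm:taper}, Corollary~\ref{cor:poly}).
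\item \textbf{This size is optimal within a factor $2+o(1)$.} Fixed weights that work in all monotone games, even signed ones, need $(1-o(1))L/\epsilon$ iterations (Theorem~\ref{thm:size}).
\item \textbf{Equal weights need almost everything.} If $\epsilon\le L/\pi$, no fixed buffer size works in matching pennies (Theorem~\ref{thm:fifo}). If the buffer grows but drops the oldest fraction $\theta$ of a noisy history, the critical fraction for monotone games is $(2+o(1))\epsilon/L$ (Theorem~\ref{thm:fraction}).
\end{itemize}

\section{Related work}

Convergence of smoothed responses to long-run or exponentially discounted averages is well understood in zero-sum and monotone normal-form games \citep{hofbauer,gao}. In discrete time, optimism speeds up learning \citep{rakhlin,syrgkanis}. For entropy-regularized zero-sum matrix games, \citet{cen} obtain a contraction factor $1-\Theta(\epsilon/L)$ per iteration. In these methods the policy is a function of the entire payoff history. We obtain a factor of the same order from a finite window, and we do not require the payoff operator to be affine.

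Bounded recall has mostly been studied against adversaries. \citet{zapechelnyuk} and \citet{schneider} show that standard rules run on a sliding window can have constant regret. The latter also show that the optimal per-round regret with recall $W$ has order $W^{-1/2}$, and that a stationary low-regret rule must treat recent and old rounds differently. Their rule averages over restart times and is a relative of our linear taper. In self-play we obtain an equilibrium gap of order $1/W$ at every late iterate (Corollary~\ref{cor:matrix}). \citet{foster} obtain finite-recall dynamics by cutting a discounted average where its tail is negligible. Our argument treats no part of the weights as negligible. Experimentally, \citet{heinrich} found that a sliding window harms neural fictitious self-play.

Our proofs use several older ideas. Convex memory kernels give Lyapunov functionals for scalar delay equations \citep{levin}. Pairing an equation with a filtered copy of its solution is the multiplier method of \citet{zames}. The one-step energy for an optimistic update is adapted from \citet{malitsky}. Our lower bound reduces to an extremal problem for polynomials that omit slits, a subject studied by \citet{cordova}. \citet{dmitrishin} connect such problems to local stabilization by delayed feedback, and their optimum for odd polynomials has the same constant as our bound. We include a short proof of the estimate we need and claim no priority for it.

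\section{Background and terminology}

Consider an MG with $n$ players, finitely many states and actions, and discount factor $\gamma\in(0,1)$. A policy profile $\bp$ assigns an action distribution $\bp^i(s,\cdot)$ to each player $i$ and state $s$. The plain letter $\pi$ is the usual constant. Let $u^i(\bp)$ be player $i$'s expected discounted payoff, $A^i_{\bp}$ its advantage function, and $\rho_{\bp}(s)=\sum_k\gamma^kP(s_k=s)$. Following \citet{zhu}, define the \emph{weighted advantage} and the \emph{choice map} by
\[
[\bw(\bp)]^i(s,a)=\rho_{\bp}(s)A^i_{\bp}(s,a),\qquad
[\bs(\by)]^i(s,a)=\frac{\exp(y^i(s,a)/\epsilon)}{\sum_b\exp(y^i(s,b)/\epsilon)}.
\]
Let $\mathcal T$ be the space of arrays whose entries sum to zero in each block $(i,s)$. By the policy gradient theorem, $\bw^i$ is the gradient of $u^i$ in $\bp^i$ along directions in $\mathcal T$. A \emph{Nash distribution} is a Nash equilibrium for the regularized payoffs $u^i(\bp)-\epsilon\sum_{s,a}\bp^i(s,a)\log\bp^i(s,a)$. We write $\mathrm{NashConv}(\bp)$ for the sum of the players' gains from unregularized best responses.

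Our results hold for either of two norms on $\mathcal T$. One is the Euclidean norm, as in \citet{zhu}. The other is the \emph{block norm}, with $\|d\|^2=\frac12\sum_{i,s}\|d^i(s,\cdot)\|_1^2$. The block norm dominates the Euclidean norm on $\mathcal T$, and they agree when there are two actions. Fix one of them. Put $\|v\|_*=\max\{\langle v,d\rangle:d\in\mathcal T,\|d\|\le1\}$, and let $\Omega$ be the diameter of the policy space.

\begin{definition}
For $\mu\ge0$ and $L>0$, the class $\mathcal G(\mu,L)$ consists of the MGs in which all profiles $\bp,\bp'$ satisfy
\[
\langle\bw(\bp)-\bw(\bp'),\bp-\bp'\rangle\le\mu\|\bp-\bp'\|^2,\qquad
\|\bw(\bp)-\bw(\bp')\|_*\le L\|\bp-\bp'\|.
\]
Such games are called \emph{$\mu$-hypomonotone}, and \emph{monotone} if $\mu=0$.
\end{definition}

Every MG belongs to some $\mathcal G(\mu,L)$ because $\bw$ is smooth. A normal-form game is a one-state MG whose rewards are the payoffs times $1-\gamma$. Zero-sum matrix games are monotone, but zero-sum MGs in general need not be.

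Let $D(\bp',\bp)=\epsilon\sum_{i,s}\mathrm{KL}(\bp'^{\,i}(s,\cdot)\,\|\,\bp^i(s,\cdot))$. Pinsker's inequality gives $D(\bp',\bp)\ge\epsilon\|\bp'-\bp\|^2$. If $\bp=\bs(\by)$, then $\by$ equals $\epsilon\log\bp$ up to a constant in each block. Hence, for $\bp'=\bs(\by')$ and any profile $\bp_\dagger$,
\begin{align}
\langle\by-\by',\bp-\bp_\dagger\rangle&=D(\bp,\bp')+D(\bp_\dagger,\bp)-D(\bp_\dagger,\bp'),\label{eq:three}\\
\langle\by-\by',\bp-\bp'\rangle&=D(\bp,\bp')+D(\bp',\bp)\ge2\epsilon\|\bp-\bp'\|^2.\label{eq:strong}
\end{align}

\begin{lemma}\label{lem:unique}
A game in $\mathcal G(\mu,L)$ with $2\epsilon>\mu$ has a unique Nash distribution $\bar\bp$. It is the unique fixed point of $\bs\circ\bw$, and every $\bp=\bs(\by)$ satisfies
$(2\epsilon-\mu)\|\bp-\bar\bp\|\le\|\by-\bw(\bp)\|_*$.
\end{lemma}

All our negative results use \emph{matching pennies} $\MP(\lambda)$, $\lambda>0$. Two players choose heads or tails, $x^i$ is player $i$'s probability of heads minus that of tails, and $u^1=-u^2=\lambda\epsilon\,x^1x^2$. This game belongs to $\mathcal G(0,L)$ with $L=2\lambda\epsilon$. All proofs are given in the Appendices.

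\section{Convergent finite-replay learning scheme}

\subsection{Finite-replay learning dynamics}

Fix a buffer size $W$ and weights $k_1,\dots,k_W$ that sum to one. In each iteration, a player averages its last $W$ weighted advantages, applies the choice map, and plays. The new observation then replaces the oldest one. This gives the \emph{finite-replay learning dynamics}
\begin{equation}\label{FRLD}\tag{FRLD}
\by_l=\sum_{j=1}^Wk_j\,\bw(\bp_{l-j}),\qquad\bp_l=\bs(\by_l),\qquad l\ge0,
\end{equation}
with an arbitrary initial buffer $\bp_{-W},\dots,\bp_{-1}$. Each player uses only its own observations, and it keeps no score or clock outside the buffer. In EPO, $k_j$ would be the probability of replaying experience of age $j$. Throughout, $N=W+1\ge2$.

\begin{definition}[Taper]
A \emph{taper} is a nonnegative sequence $c_0,c_1,\dots$ with sum one, such that $c_j=0$ for $j\ge N$ and the decrements $g_j=c_{j-1}-c_j$ are nonincreasing. Its replay weights are
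\[
k_1=c_0+c_1,\qquad k_j=c_j\quad(2\le j\le W).
\]
The taper of \emph{order} $p\ge1$ is $c_j=\binom{N-j+p-1}{p}\big/\binom{N+p}{p+1}$ for $0\le j<N$.
\end{definition}

The weight $c_0$ belongs to the current iteration, which has not yet been observed. Moving it to the newest entry is the usual optimistic prediction. For order one, the weights are proportional to $2W+1,\,W-1,\,W-2,\dots,1$.

\subsection{Convergence to Nash distribution}

\begin{theorem}\label{thm:taper}
Consider a game in $\mathcal G(\mu,L)$ with $2\epsilon>\mu$, and \ref{FRLD} with a taper. Suppose that some $r\in(0,1]$ satisfies
\begin{equation}\label{eq:cond}
g_1L<2r(\epsilon-c_0L),\qquad g_{j+1}\le r(1-\chi)g_j\ \ (j\ge1),\qquad\text{where }\chi=\frac{2c_0\mu}{2\epsilon-c_0L}.
\end{equation}
Then the following hold for every initial buffer.

1) The policies converge to $\bar\bp$, and $\|\bp_l-\bar\bp\|^2=O(r^l)$.

2) They still converge to $\bar\bp$ if each $\bw(\bp_j)$ is observed with an error that tends to zero as $j\to\infty$.
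\end{theorem}

The usual Lyapunov function is the divergence $D(\bar\bp,\bp_l)$ from equilibrium. It suits exponential averaging, where forgetting pulls the score back in proportion to the score itself. A finite buffer lacks this property. We instead measure the divergence of $\bp_l$ from the \emph{past policies in the buffer}, weighting each by the rate $g_j$ at which it is being forgotten. Convexity of the taper is used twice. It makes these divergences lose weight with age, and it lets the monotonicity inequalities between pairs of stored policies telescope.

\begin{corollary}\label{cor:poly}
Consider a game in $\mathcal G(\mu,L)$ and \ref{FRLD} from any initial buffer.

1) If $\mu=0$ and $N\ge2L/\epsilon$, the taper of order $1$ gives $\bp_l\to\bar\bp$.

2) If $\mu=0$ and $N\ge3L/\epsilon$, the taper of order $2$ gives $\|\bp_l-\bar\bp\|\le3N^3\Omega\,e^{-l/(2N)}$.

3) If $\epsilon\ge2\mu$ and $N\ge30L/\epsilon$, the taper of order $4$ gives $\|\bp_l-\bar\bp\|^2=O(e^{-l/(4N+8)})$.

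\noindent In each case convergence, without the rate, persists under errors that tend to zero.
\end{corollary}

The numbers of players, states and actions affect the buffer size only through $L$. For matrix games, the block norm makes $L$ independent of the dimension.

\begin{corollary}\label{cor:matrix}
Consider a two-player zero-sum matrix game with payoffs in $[-1,1]$ and at most $m$ actions per player. With the taper of order $2$ and $\epsilon=6/N$, \ref{FRLD} satisfies
$\mathrm{NashConv}(\bp_l)\le12(1+\log m)/N$ for every $l\ge8N\log N$.
\end{corollary}

\subsection{Smallest buffer size}

One might hope that other weights, perhaps negative ones, allow a much shorter buffer. They do not.

\begin{theorem}\label{thm:size}
Let $W^*$ be the least $W$ for which some real weights with sum one make \ref{FRLD} converge in every game of $\mathcal G(0,L)$ from every initial buffer. Then
\[
\frac{L}{4\epsilon}\le W^*\le\Big\lceil\frac{2L}{\epsilon}\Big\rceil,\qquad\text{and}\qquad W^*\ge(1-o(1))\frac L\epsilon\quad\text{as }L/\epsilon\to\infty.
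\]
The lower bounds hold even if convergence is required only in the games $\MP(\lambda)$ with $\lambda\le L/(2\epsilon)$, and in each only from a set of initial buffers of positive Lebesgue measure.
\end{theorem}

\section{Empirical policy optimization with equal weights}

\subsection{Buffers of fixed size}

The ablation of \citet{zhu} replays the latest $W$ iterations with equal weights. In the tabular model, enlarging such a buffer helps very little.

\begin{theorem}\label{thm:fifo}
Let $k_j=1/W$. If $\lambda>W\tan\frac{\pi}{2W+2}$, then \ref{FRLD} fails to converge in $\MP(\lambda)$ from almost every initial buffer. In particular this holds for every $W$ when $\lambda\ge\pi/2$, that is, when $\epsilon\le L/\pi$.
\end{theorem}

By \eqref{eq:strong}, $\bs\circ\bw$ is a contraction when $\epsilon>L/2$, so $W=1$ already converges in that range. Thus no equal-weight buffer of fixed size lowers the critical value of $\epsilon$ by more than a factor $\pi/2$.

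\subsection{Buffers that grow with the history}

Now let the buffer discard only the oldest fraction $\theta\in(0,1)$ of the history. Starting from a fixed $\bp_0$, set
\begin{equation}\label{eq:grow}
\by_l=\frac1{l-m_l}\sum_{j=m_l}^{l-1}\big(\bw(\bp_j)+\xi_j\big),\qquad m_l=\lfloor\theta l\rfloor,\qquad\bp_l=\bs(\by_l),\qquad l\ge1.
\end{equation}
The evaluation errors $\xi_j$ are martingale differences with uniformly bounded second moments, and may be zero. Setting $\theta=0$ would give the full replay of EPO.

\begin{theorem}\label{thm:fraction}
Consider the scheme \eqref{eq:grow}.

1) In a game of $\mathcal G(\mu,L)$ with $2(1-\theta)\epsilon>\mu+\theta L$, the policies converge to $\bar\bp$ almost surely.

2) Suppose that the errors are also independent and each has a density. If
\begin{equation}\label{eq:unstable}
\lambda>\frac{1-\theta}{\theta}\sqrt{1+\frac{\pi^2}{\log^2\theta}},
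\end{equation}
then in $\MP(\lambda)$ the policies converge with probability zero.
\end{theorem}

For monotone games, part 1 reads $\lambda<(1-\theta)/\theta$ with $\lambda=L/(2\epsilon)$. With $T=\log(1/\theta)$, the right side of \eqref{eq:unstable} equals $\frac{e^T-1}{T}\sqrt{T^2+\pi^2}$. It decreases in $\theta$ and is asymptotic to $1/\theta$ as $\theta\to0$. The two parts therefore match: the critical fraction for $\mathcal G(0,L)$ is $(2+o(1))\epsilon/L$. The noise in part 2 may be arbitrarily small and may decay arbitrarily fast. As in \citet{pemantle}, it only serves to exclude exceptional trajectories.

\paragraph{Numerical example}
These figures follow from the theorems and involve no simulation. Take $\MP(120)$ with independent centered Gaussian errors of variance $(j+1)^{-2}$ in each coordinate. Equal weights on the newest $99.2\%$ of the history converge almost surely. Equal weights on the newest $99\%$ almost surely do not, since the right side of \eqref{eq:unstable} is then below $119.9$. A taper of order one on the last $479$ iterations converges almost surely.

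\section{Conclusion}

In the tabular model, limited replay fails in monotone games because of how it forgets. An equal-weight buffer drops each observation abruptly, and must keep all but a fraction of about $2\epsilon/L$ of the history. A tapered buffer drops it gradually, and needs only $\Theta(L/\epsilon)$ iterations when evaluation errors vanish.

A factor of two remains between our bounds on $W^*$. We have not analyzed finite buffers under persistent noise, and we have not tested tapering with neural policies. Such a test would require only a change in the replay probabilities of EPO.

\appendix

\section{Proof of Lemma \ref{lem:unique}}

Brouwer's theorem gives a fixed point $\bar\bp$ of $\bs\circ\bw$. For $\bp=\bs(\by)$, inequality \eqref{eq:strong} and hypomonotonicity give
\[
2\epsilon\|\bp-\bar\bp\|^2\le\langle\by-\bw(\bar\bp),\bp-\bar\bp\rangle\le\|\by-\bw(\bp)\|_*\|\bp-\bar\bp\|+\mu\|\bp-\bar\bp\|^2.
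\]
This proves the estimate and the uniqueness of the fixed point. A Nash distribution is interior, because entropy has infinite slope at the boundary, and its first-order conditions say $\bp=\bs(\bw(\bp))$. Conversely, apply \eqref{eq:strong} and hypomonotonicity to profiles that differ in one player only. They show that each regularized payoff is concave in the player's own policy, so the first-order conditions are sufficient. \qed

\section{Proofs for tapered buffers}

\begin{proof}[Proof of Theorem \ref{thm:taper}]
Write
\[
v_l=\bw(\bp_l),\quad e_l=v_l-v_{l-1},\quad\Delta_l=\|\bp_l-\bp_{l-1}\|^2,\quad\beta=c_0L,\quad q_j=g_j/c_0.
\]
The numbers $q_1,\dots,q_N$ form a probability vector, and $q_j=0$ for $j>N$. Condition \eqref{eq:cond} implies $\beta<\epsilon$, $0\le\chi\le1$, and $\delta:=r(\epsilon-\beta)-g_1L/2>0$. Put $v_l^\circ=\sum_jq_jv_{l-j}$ and $\bp_l^\circ=\sum_jq_j\bp_{l-j}$. Since $\by_l=\sum_{j\ge0}c_jv_{l-j}-c_0e_l$, we have for $l\ge1$
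\begin{equation}\label{eq:incr}
\by_l-\by_{l-1}+c_0(e_l-e_{l-1})=c_0(v_l-v_l^\circ).
\end{equation}
The inequalities below are used for $l\ge N+1$, where all their terms are defined.

\emph{Step 1: energy relative to one policy.} For a profile $\bp_\dagger$ define
\[
E_l(\bp_\dagger)=D(\bp_\dagger,\bp_l)+c_0\langle e_l,\bp_l-\bp_\dagger\rangle+\tfrac\beta2\Delta_l.
\]
For $d\in\mathcal T$, the Lipschitz bound gives $c_0|\langle e_l,d\rangle|\le\frac\beta2(\Delta_l+\|d\|^2)$. Hence
\begin{equation}\label{eq:pos}
E_l(\bp_\dagger)\ge(\epsilon-\beta/2)\|\bp_l-\bp_\dagger\|^2\ge0.
\end{equation}
Pair \eqref{eq:incr} with $\bp_l-\bp_\dagger$ and use \eqref{eq:three}:
\begin{align*}
c_0\langle v_l-v_l^\circ,\bp_l-\bp_\dagger\rangle
&=E_l(\bp_\dagger)-E_{l-1}(\bp_\dagger)-\tfrac\beta2(\Delta_l-\Delta_{l-1})\\
&\qquad+D(\bp_l,\bp_{l-1})-c_0\langle e_{l-1},\bp_l-\bp_{l-1}\rangle\\
&\ge E_l(\bp_\dagger)-E_{l-1}(\bp_\dagger)+(\epsilon-\beta)\Delta_l.
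\end{align*}

\emph{Step 2: average over the buffer.} Let $\Phi_l=\sum_jq_jE_l(\bp_{l-j})$. We have $E_{l-1}(\bp_{l-1})=\frac\beta2\Delta_{l-1}$. By \eqref{eq:cond} and \eqref{eq:pos},
\[
\sum_{j\ge1}q_jE_{l-1}(\bp_{l-j})
=\tfrac{g_1L}2\Delta_{l-1}+\sum_{j\ge1}q_{j+1}E_{l-1}(\bp_{l-1-j})
\le\tfrac{g_1L}2\Delta_{l-1}+r(1-\chi)\Phi_{l-1}.
\]
Take $\bp_\dagger=\bp_{l-j}$ in Step 1 and average with weights $q_j$. This gives
\begin{equation}\label{eq:avg}
\Phi_l+(\epsilon-\beta)\Delta_l\le r(1-\chi)\Phi_{l-1}+\tfrac{g_1L}2\Delta_{l-1}+c_0\langle v_l-v_l^\circ,\bp_l-\bp_l^\circ\rangle.
\end{equation}

\emph{Step 3: the game term.} In general $v_l^\circ\ne\bw(\bp_l^\circ)$, so hypomonotonicity does not bound the last term directly. Put $P(a,b)=\langle v_a-v_b,\bp_a-\bp_b\rangle$. Expanding both sides and using $\sum_jq_j=1$ gives the covariance identity
\begin{equation}\label{eq:cov}
\langle v_l-v_l^\circ,\bp_l-\bp_l^\circ\rangle=\sum_{j\ge1}q_jP(l,l-j)-\sum_{i,j\ge1}q_iq_{i+j}P(l-i,l-i-j).
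\end{equation}
Define the slack $M(a,b)=\mu\|\bp_a-\bp_b\|^2-P(a,b)\ge0$ and its average $J_l=\sum_jq_jM(l,l-j)$. By \eqref{eq:pos}, the first sum in \eqref{eq:cov} is at most $\mu\Phi_l/(\epsilon-\beta/2)-J_l$. In the second sum, use $-P\le M$ and then $q_{i+j}\le r^iq_j$. We obtain
\begin{equation}\label{eq:game}
c_0\langle v_l-v_l^\circ,\bp_l-\bp_l^\circ\rangle\le\chi\Phi_l-c_0J_l+\sum_{i=1}^Ng_ir^iJ_{l-i}.
\end{equation}

\emph{Step 4: the Lyapunov function.} For $l\ge N$ define
\[
H_l=(1-\chi)\Phi_l+(\epsilon-\beta)\Delta_l+\sum_{i=0}^{N-1}c_ir^iJ_{l-i}\ \ge0.
\]
Insert \eqref{eq:game} into \eqref{eq:avg} and use $g_i+c_i=c_{i-1}$. The result is
\begin{equation}\label{eq:lyap}
H_l\le r(1-\chi)\Phi_{l-1}+\tfrac{g_1L}2\Delta_{l-1}+\sum_{i=1}^Nc_{i-1}r^iJ_{l-i}=rH_{l-1}-\delta\Delta_{l-1}.
\end{equation}
Thus $\sum_l\Delta_l<\infty$, and $\delta\Delta_l\le H_l\le r^{l-N}H_N$ for $l\ge N$. The $k_j$ are nonnegative with sum one, so Lemma~\ref{lem:unique} gives
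\begin{equation}\label{eq:resid}
(2\epsilon-\mu)\|\bp_l-\bar\bp\|\le\sum_jk_j\|v_{l-j}-v_l\|_*\le L\sum_{i=0}^{W-1}\sqrt{\Delta_{l-i}}.
\end{equation}
This proves part 1.

\emph{Step 5: vanishing errors.} The scores are bounded, so the policies stay in a compact set of interior profiles. Given any times $t_k\to\infty$, pass to a subsequence along which $\bp_{t_k+l}$ converges for every $l\in\mathbb Z$. The limit is a two-sided solution of the error-free recursion. Along it, $H_l$ is bounded and \eqref{eq:lyap} holds for all $l$, so $\Delta_l\to0$ as $l\to-\infty$. Now $H_l$ is a continuous function of $\bp_l,\dots,\bp_{l-2N+1}$ that vanishes when they coincide. Hence $H_l\to0$ as $l\to-\infty$. Being nonnegative and nonincreasing, $H_l$ is identically zero. The limit solution is therefore constant, and equals $\bar\bp$ by Lemma~\ref{lem:unique}. This proves part 2.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
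For the taper of order $p$, Pascal's rule shows that $g_j$ is proportional to $\binom{N-j+p-1}{p-1}$ for $1\le j\le N$. Therefore
\[
c_0=\frac{p+1}{N+p},\qquad\frac{g_1}{c_0}=\frac p{N+p-1},\qquad g_{j+1}\le\frac{N-1}{N+p-2}\,g_j.
\]
We verify \eqref{eq:cond} in each case.

1) Take $r=1$. Then $\chi=0$ and $L(c_0+g_1/2)=\frac{2L}N\cdot\frac{N+1/2}{N+1}<\epsilon$.

2) Take $r=1-1/N$. Here $\chi=0$ and $\beta\le\epsilon N/(N+2)$, so
\[
\delta\ge\frac\epsilon{N+2}\Big(2-\frac2N-\frac N{N+1}\Big)\ge\frac\epsilon{3(N+2)}\ge\frac\epsilon{6N}.
\]
For $a,b\ge0$ we have $\|\by_a-\by_b\|_*\le L\Omega$, and so $D(\bp_a,\bp_b)\le L\Omega^2$ by \eqref{eq:strong}. It follows that $\Phi_N\le\frac52L\Omega^2$ and $\epsilon\Delta_N\le L\Omega^2$. Also $J_l\le L\Omega^2$. Thus $H_N\le5L\Omega^2$, and $\Delta_l\le10N^2\Omega^2r^{l-N}$ for $l\ge N$. For $l\ge2N$, inequality \eqref{eq:resid} and $r^{-N}\le4$ give
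\[
\|\bp_l-\bar\bp\|\le\tfrac N6\cdot N\cdot\sqrt{10}\,N\Omega\,r^{l/2-N}\le3N^3\Omega\,e^{-l/(2N)}.
\]
For $l<2N$ the claimed bound is at least $\Omega$.

3) Take $r=1-\frac1{4(N+2)}$. We have $g_1L\le\beta\le\epsilon/6$, which gives the first condition. Also $\chi\le\frac{30}{11(N+2)}$. Since $\frac14+\frac{30}{11}<3$, we get $r(1-\chi)\ge1-\frac3{N+2}$, which gives the second.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:matrix}]
Use the block norm, for which $\Omega\le2$. With $e=\bp-\bp'$ and $d\in\mathcal T$,
\[
\langle\bw(\bp)-\bw(\bp'),d\rangle\le\|d^1\|_1\|e^2\|_1+\|d^2\|_1\|e^1\|_1\le2\|d\|\|e\|,
\]
so the game is in $\mathcal G(0,2)$. The function $\mathrm{NashConv}$ is $2$-Lipschitz in this norm. Entropy lies in $[0,\log m]$, so $\mathrm{NashConv}(\bar\bp)\le2\epsilon\log m$. Part 2 of Corollary~\ref{cor:poly} now gives $\mathrm{NashConv}(\bp_l)\le12(\log m)/N+12N^3e^{-l/(2N)}$.
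\end{proof}

\section{Proofs of the lower bounds for fixed buffers}

In $\MP(\lambda)$, encode a profile by $x=x^1+\ii x^2$. Encode a score by $z=z^1+\ii z^2$, where $2\epsilon z^i$ is player $i$'s score for heads minus that for tails. The choice map becomes $x=\Th(z):=\tanh(\re z)+\ii\tanh(\im z)$, and $\bw(\bp)$ is encoded by $-\ii\lambda x$. So \ref{FRLD} reads
\[
x_l=\Th\Big(-\ii\lambda\sum_{j=1}^Wk_jx_{l-j}\Big).
\]
Let $K(\zeta)=\sum_jk_j\zeta^j$, so that $K(0)=0$ and $K(1)=1$.

\begin{lemma}\label{lem:root}
If $K(\zeta)=\ii/\lambda$ for some $|\zeta|<1$, then the initial buffers from which \ref{FRLD} converges in $\MP(\lambda)$ form a null set.
\end{lemma}

\begin{proof}
We use the following consequence of the center-stable manifold theorem \citep{lee}. Let $G$ be a $C^1$ self-map of Euclidean space with everywhere invertible derivative. If its derivative at a fixed point has an eigenvalue of modulus greater than one, then the points whose orbits converge to that fixed point form a null set.

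Deleting trailing zero weights, assume $k_W\ne0$. The map
\[
G(x_1,\dots,x_W)=\big(\Th(-\ii\lambda\textstyle\sum_jk_jx_j),x_1,\dots,x_{W-1}\big)
\]
on $\mathbb C^W=\mathbb R^{2W}$ then has everywhere invertible derivative. By Lemma~\ref{lem:unique}, a convergent orbit converges to $0$. The derivative at $0$ has the eigenvector $(\zeta,\dots,\zeta^W)$ with eigenvalue $1/\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
The upper bound is part 1 of Corollary~\ref{cor:poly}. For the lower bounds put $\lambda=L/(2\epsilon)$, and take weights that converge from a set of positive measure in every $\MP(\lambda')$ with $\lambda'\le\lambda$. By Lemma~\ref{lem:root} and conjugation, $K$ omits $\{\ii t:t\in\mathbb R,\ |t|\ge1/\lambda\}$ on the open unit disc.

Hence $S=\sqrt{1+\lambda^2K^2}$ is analytic on the disc, with $\re S>0$ and $S(0)=1$. The numbers $S\pm\lambda K$ are reciprocal, so their real parts have the same sign. That sign is positive, and thus $\lambda|\re K|\le\re S$. Average over circles and let the radius tend to one. Since $\re K$ has mean zero, we get
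\begin{equation}\label{eq:L1}
\frac1{2\pi}\int_{-\pi}^\pi|\re K(e^{\ii\phi})|\,d\phi\le\frac1\lambda,\qquad
\frac1{2\pi}\int_{-\pi}^\pi\big(\re K(e^{\ii\phi})\big)_+\,d\phi\le\frac1{2\lambda}.
\end{equation}
The $k_j$ are the cosine coefficients of $\re K$, so $|k_j|\le2/\lambda$. They sum to one, which gives $W\ge\lambda/2=L/(4\epsilon)$.

Next take a sequence of such weights with $\lambda\to\infty$ and $W/\lambda\to b<\infty$. We must show that $b\ge2$. The signed measures $\sum_jk_j\delta_{j/W}$ on $[0,1]$ have total variation at most $2W/\lambda$. Along a subsequence they converge weakly to a real measure $\nu$. Then
\[
K(e^{-s/W})\to f(s):=\int e^{-s\tau}\,\nu(d\tau)
\]
locally uniformly in $s\in\mathbb C$, and $f(0)=1$.

We claim that $\re f>0$ on $\re s>0$. This is clear if $f$ is constant. Otherwise Hurwitz's theorem shows that $f$ omits $\ii\mathbb R\setminus\{0\}$ there. Being an open map, it also omits $0$. The claim follows from connectedness and $f(0)=1$.

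Thus $\psi(\omega)=\re f(\ii\omega)$ is nonnegative. Fatou's lemma and \eqref{eq:L1} give $\frac1{2\pi}\int_{\mathbb R}\psi\le b/2$. The function $\psi$ is the Fourier transform of the symmetrization of $\nu$, which is supported in $[-1,1]$. So the continuous function $\varphi(\tau)=\frac1{2\pi}\int\psi(\omega)e^{\ii\omega\tau}d\omega$ vanishes for $|\tau|\ge1$. Its values at the integers are the Fourier coefficients of $\sum_{m\in\mathbb Z}\psi(\omega+2\pi m)$. This sum therefore equals $\varphi(0)$ almost everywhere. As $\psi$ is nonnegative and continuous, $1=\psi(0)\le\varphi(0)\le b/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fifo}]
For equal weights,
\[
K(e^{\ii\phi})=e^{\ii(W+1)\phi/2}\,\frac{\sin(W\phi/2)}{W\sin(\phi/2)}.
\]
At $\phi=\pi/(W+1)$ this equals $\ii t_1$, where $1/t_1=W\tan\frac\pi{2W+2}$. For $t>0$, let $R(t)$ be the least modulus of a root of $K(\zeta)=\ii t$. Then $R$ is continuous and $R(t_1)\le1$.

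At a point of the unit circle where $K\ne0$, the formula gives $\re(\zeta K'/K)=(W+1)/2$. A root on the circle is therefore simple, and it moves with
\[
\frac{d\log|\zeta|}{d\log t}=\re\frac K{\zeta K'}>0.
\]
So $R$ is strictly increasing near every $t$ with $R(t)=1$. Once $R$ reaches $1$, it stays above $1$ for all larger $t$. Hence $R(t)<1$ for all $t<t_1$, and Lemma~\ref{lem:root} applies whenever $\lambda>1/t_1$.

Finally, $\sin a<a$ and $\cos a>1-2a/\pi$ on $(0,\pi/2)$. Taking $a=\pi/(2W+2)$ gives $1/t_1<\pi/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:fraction}}

Let $T=\log(1/\theta)$ and define the probability density $\kappa(t)=e^{-t}\mathbf 1_{[0,T]}(t)/(1-\theta)$. By the strong law for martingales, $\sum_{j<l}\xi_j=o(l)$ almost surely. Hence, almost surely,
\begin{equation}\label{eq:slln}
\by_l=\tilde\by_l+o(1),\qquad\tilde\by_l=\frac1{l-m_l}\sum_{j=m_l}^{l-1}\bw(\bp_j).
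\end{equation}

\begin{proof}[Proof of part 1]
Fix an outcome satisfying \eqref{eq:slln}. The sequence $\tilde\by_l$ is bounded and has increments $O(1/l)$. Given any $l_k\to\infty$, the Arzel\`a--Ascoli theorem yields a subsequence along which $t\mapsto\by_{\lfloor l_ke^t\rfloor}$ converges locally uniformly on $\mathbb R$ to a bounded Lipschitz function $Y$. The sums in \eqref{eq:slln} are Riemann sums, so $Y=\kappa*\bw(\bs(Y))$.

Put $\bar\by=\bw(\bar\bp)$, $d(t)=\bs(Y(t))-\bar\bp$ and $v(t)=\bw(\bs(Y(t)))-\bar\by$. Differentiating the convolution gives
\[
(1-\theta)\big(\dot Y(t)+Y(t)-\bar\by\big)=v(t)-\theta v(t-T).
\]
Consider the bounded nonnegative function
\[
U(t)=(1-\theta)D\big(\bar\bp,\bs(Y(t))\big)+\frac{\theta L}2\int_{t-T}^t\|d(\tau)\|^2d\tau.
\]
The derivative of the divergence is $\langle\dot Y,d\rangle$. Use \eqref{eq:strong}, hypomonotonicity, and the bound $|\langle v(t-T),d(t)\rangle|\le\frac L2(\|d(t-T)\|^2+\|d(t)\|^2)$. They give
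\[
\dot U(t)\le-\big(2(1-\theta)\epsilon-\mu-\theta L\big)\|d(t)\|^2.
\]
So $\int_{\mathbb R}\|d\|^2<\infty$. Since $d$ is Lipschitz, $d(t)\to0$ as $t\to-\infty$, and then $U(t)\to0$ as well. As $U$ is nonincreasing, it vanishes identically. In particular $d(0)=0$, so $\bp_{l_k}\to\bar\bp$ along the subsequence. The sequence $l_k$ was arbitrary, so $\bp_l\to\bar\bp$.
\end{proof}

\begin{proof}[Proof of part 2]
Use the complex coordinates of the previous appendix, and let $\eta_j$ encode $\xi_j$. The $\eta_j$ are independent and have no atoms. Hats denote Laplace transforms, and constants $C$ depend only on $\lambda$ and $\theta$.

\emph{Step 1: an unstable root.} We have $\hat\kappa(s)=\frac{1-e^{-(1+s)T}}{(1-\theta)(1+s)}$. Put $\Lambda=\lambda T/(1-\theta)$ and $\zeta=(1+s)T+\ii\Lambda$. For $s\ne-1$, the equation $1+\ii\lambda\hat\kappa(s)=0$ is equivalent to
\[
\zeta e^\zeta=\ii\Lambda e^{\ii\Lambda}.
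\]
For any right side, such an equation has a solution with $|\im\zeta|\le\pi$, given by the principal branch of the Lambert function \citep{corless}. Its real part $a$ satisfies $e^a\sqrt{a^2+\pi^2}\ge\Lambda$. Condition \eqref{eq:unstable} says $\Lambda>e^T\sqrt{T^2+\pi^2}$, and $a\mapsto e^a\sqrt{a^2+\pi^2}$ is increasing. Hence $a>T$, and $1+\ii\lambda\hat\kappa$ has a zero $s_0$ with $\re s_0>0$.

Choose $\alpha\in(0,\re s_0)$ such that no zero lies on the line $\re s=\alpha$. Since $\hat\kappa\to0$ along this line, $|1+\ii\lambda\hat\kappa|$ is bounded away from zero on it.

\emph{Step 2: changing one observation.} We claim that the following holds for some $\delta>0$ and all large integers $b$. Two trajectories whose encoded errors differ at time $b$ and nowhere else cannot both satisfy $|z_l|\le\delta$ for all $l>b$.

Suppose that $z$ and $z'$ both do. Put $d_l=b(z_l-z_l')/(\eta_b-\eta_b')$ for $l>b$, and $d_l=0$ for $l\le b$. This sequence is bounded. Let $(Bd)_l=\frac1{l-m_l}\sum_{j=m_l}^{l-1}d_j$. Since $|\tanh'-1|\le\delta^2$ on $[-\delta,\delta]$, the scheme \eqref{eq:grow} gives
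\begin{equation}\label{eq:diff}
d+\ii\lambda B(d+e)=f,\qquad|e_l|\le\delta^2|d_l|,\qquad f_l=\frac b{l-m_l}\mathbf 1\{m_l\le b<l\}.
\end{equation}
Identify a sequence that vanishes for $l\le b$ with the function $t\mapsto d_{\lfloor be^t\rfloor}$, which is supported in $[0,\infty)$. Set
\[
\|d\|_\alpha^2=\int_0^\infty|d(t)|^2e^{-2\alpha t}dt=\sum_{l>b}\omega_l|d_l|^2,\qquad\omega_l=\int_l^{l+1}\Big(\frac\tau b\Big)^{-2\alpha}\frac{d\tau}\tau.
\]
If $\tau=be^t\in[l,l+1)$, then $(\kappa*d)(t)=\frac1{(1-\theta)\tau}\int_{\theta\tau}^\tau d_{\lfloor u\rfloor}du$. Comparing the endpoints and the normalizing factors gives
\[
|(Bd)_l-(\kappa*d)(t)|\le\frac C{l^2}\sum_{j=m_l}^l|d_j|+\frac Cl\big(|d_{m_l}|+|d_{m_l+1}|+|d_l|\big)\le\frac Cl\Big(\sum_{j\le l}|d_j|^2\Big)^{1/2}.
\]
The $\omega_l$ decrease, so
\[
\|Bd-\kappa*d\|_\alpha^2\le C\sum_{j>b}\omega_j|d_j|^2\sum_{l\ge j}l^{-2}\le\frac Cb\|d\|_\alpha^2.
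\]
The same estimate holds for $e$, and Young's inequality gives $\|\kappa*e\|_\alpha\le\delta^2\|d\|_\alpha$. By dominated convergence, $\|f-\kappa\|_\alpha\to0$ as $b\to\infty$. Thus \eqref{eq:diff} becomes
\begin{equation}\label{eq:conv}
d+\ii\lambda\,\kappa*d=\kappa+h,\qquad\|h\|_\alpha\le\iota\,(1+\|d\|_\alpha),
\end{equation}
where $h$ is supported in $[0,\infty)$, and $\iota=\iota(\delta,b)\to0$ as $\delta\to0$ and $b\to\infty$.

The norm $\|d\|_\alpha$ is finite because $d$ is bounded. Plancherel's theorem on the line $\re s=\alpha$ gives $\|d\|_\alpha\le C(1+\|h\|_\alpha)$. For small $\iota$ it follows that $\|d\|_\alpha\le C$ and $\|h\|_\alpha\le C\iota$. Now take the Laplace transform of \eqref{eq:conv} at $s_0$. The left side vanishes, so by Cauchy--Schwarz
\[
\frac1\lambda=|\hat\kappa(s_0)|=|\hat h(s_0)|\le\frac{\|h\|_\alpha}{\sqrt{2(\re s_0-\alpha)}}\le C\iota.
\]
This is false for small $\delta$ and large $b$, which proves the claim.

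\emph{Step 3: conclusion.} Fix a large $b$ and condition on all $\eta_j$ with $j\ne b$. By Step 2, at most one value of $\eta_b$ gives $|z_l|\le\delta$ for all $l>b$. That event therefore has probability zero. Taking the union over $b$ shows that $P(z_l\to0)=0$. By \eqref{eq:slln} and Lemma~\ref{lem:unique}, outside a null event the policies can converge only to $\bar\bp$, which means $z_l\to0$.
\end{proof}

\end{document}
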